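# Density profiles and logarithmic delay in the divergent exclusive queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exclusive queueing process (EQP), customers walk to the server under the exclusion rule. We study the initially empty queue with independent interarrival, service and hopping times of general laws. We assume exponential moments, nonconstant hopping times, and that a service can last as long as an interarrival time. We prove that the macroscopic density profile in the divergent phase is that of the saturated queue, cut off where the customers run out. For the parallel, backward and continuous-time updates this is the subphase picture conjectured by Arita and Schadschneider. We then find a new critical behavior on the line where the fully packed plateau appears. There the mean length is $\alpha t-c\ln t+O(\ln\ln t)$, and the number of vacancies lost through the end of the queue is asymptotically Gaussian with variance proportional to $\ln t$. Both logarithmic coefficients depend only on a ratio of two variances. The constant $c$ is the same for the parallel and continuous-time updates, and strictly smaller for the backward update with $0.475\le p\le0.5$.

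## 1 Introduction

The simplest model of a waiting line is the M/M/1 queue. Its state is a single integer, which grows linearly when arrivals outpace service. A line of pedestrians has more structure. Each departure leaves a vacancy, which travels backwards as people step forward one after another.

The exclusive queueing process (EQP) of [1,2] describes this effect. Sites $1,2,\dots$ are numbered from the server. A customer hops forward with probability (or rate) $p$ when the next site is empty. The customer at site 1 is served with probability $\beta$, and a new customer joins directly behind the last one with probability $\alpha$. The EQP is thus a totally asymmetric exclusion process whose length $L_t$, the position of the last customer, is random.

Stationary states were found for the continuous-time and parallel updates in [1,3], and the case $p=1$ was solved in [4]. For the divergent phase, Arita and Schadschneider [5] conjectured, with support from simulations, that the density profile is a rarefaction wave cut at both ends. This gives up to five subphases, of types I, II and III. In type III the queue ends in a plateau of density one. They also compared update rules, and found numerically that the update matters on the line separating convergence from divergence [5,6]. That line is not treated here.

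We first prove the conjecture of [5] for the macroscopic profile, and extend it to general laws under assumption (A) below (Theorem 1). Our main result concerns the boundary between types II and III, which we call the *packing line*. In type II, vacancies leave through the end of the queue at a positive rate. In type III only finitely many ever do. On the packing line their number grows like $c\ln t$ and has Gaussian fluctuations (Theorem 2). The constant $c$ does not depend on the server and is universal in the sense stated in the abstract. It can nevertheless distinguish the update rules (Theorem 3).

Theorem 1 uses known shape theorems for last-passage percolation [7–11]. Theorems 2 and 3 use no integrability. They rest on an exact duality with a randomly growing and eroding Young diagram, which extends the classical duality between absorbed and reflected random walks [12,13]. Logarithmic growth caused by scale invariance also occurs in critical first-passage percolation [14] and for the Brownian web distance [15]; no result on those models is used. Deriving a central limit theorem from approximate additivity is a familiar device, see [16], and so is bounding queueing quantities by test functions [17].

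Section 2 puts the update rules in a common form. Section 3 determines the profiles, Section 4 treats the packing line, and Section 5 concludes.

## 2 Update rules

### 2.1 A common description

The queue starts empty. Customer $n$ arrives at time $A_n$, where $A_0=0$ and $a_n=A_{n+1}-A_n$. The vacancy left by the departure of customer $k$ is called hole $k$. It is passed by customers $k+1,k+2,\dots$ in turn, and it is *lost* when no customer is behind it. Let $K_n$ be the number of holes lost before customer $n+1$ arrives, with $K_0=0$.

Customer $n$ enters at site $n-K_{n-1}$. For $K_{n-1}<k\le n$, let $T(n,k)$ be the time at which this customer moves to site $n-k$, where site 0 means departure. We call these cells $(n,k)$ *present*, and put $T=-\infty$ on all others. On present cells,

$$
\begin{aligned}
T(n,k)&=\max\{T(n-1,k),\,T(n,k-1)+\delta\}+w_{n,k}\qquad(k<n),\\
T(n,n)&=\max\{A_n,\,T(n,n-1)+\delta\}+b_n .
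\end{aligned}\tag{1}
$$

Hole $k$ is lost if $T(n,k)<A_{n+1}$. Here $w_{n,k}$ is a hopping time, $b_n$ is a service time, and $\delta\ge0$ is a fixed lag between two moves of one customer. Throughout we assume:

**(A)** The families $(a_n)$, $(b_n)$, $(w_{n,k})$ are independent. Each is i.i.d., nonnegative and has a finite exponential moment. Moreover $\mathbb Ea=1/\alpha>0$, $\operatorname{Var}w>0$ and $\mathbb P(b\ge a)>0$.

Without the last condition no line would ever form. If $M_t$ and $K(t)$ count the arrivals and the lost holes up to time $t$, then

$$L_t=M_t-K(t),\qquad K_{M_t-1}\le K(t)\le K_{M_t}.\tag{2}$$

### 2.2 The three updates

The models of [5] are the following cases. The variables $a,b,w$ have rates or success probabilities $\alpha,\beta,p$. In discrete time we take $0<p<1$, and for the backward update also $\beta<1$.

| | continuous time | parallel | backward |
|---|---|---|---|
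| $a$ | exponential | geometric, $\ge1$ | geometric, $\ge1$ |
| $b,w$ | exponential | geometric, $\ge1$ | geometric, $\ge0$ |
| $\delta$ | $0$ | $0$ | $1$ |
| current $J(\rho)$ | $p\rho(1-\rho)$ | $\frac{1-\sqrt{1-4p\rho(1-\rho)}}2$ | $\frac{p\rho(1-\rho)}{1-p\rho}$ |
| $\beta_c$ | $p/2$ | $1-\sqrt{1-p}$ | $1-\sqrt{1-p}$ |
| $\rho_\beta$ for $\beta\le\beta_c$ | $1-\beta/p$ | $\frac{p-\beta}{p-\beta^2}$ | $\frac{p-\beta}{p(1-\beta)}$ |

For $\beta>\beta_c$ put $\rho_\beta=\rho_{\beta_c}$, the density of maximal current.

The identification follows from the memoryless property. In the parallel update, an arrival simultaneous with a move of the last customer lands behind the vacated site, so a tie keeps the hole. In the backward update one step consists of arrival, service, and then hops from front to back. A hole can therefore pass several customers in one step, each customer moves at most once, and a tie again keeps the hole.

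## 3 Profiles in the divergent phase

### 3.1 General laws

Setting all $A_n=0$ gives the *saturated* queue, in which no hole is lost. Its times $G(n,k)$ are last-passage times from $(1,1)$ in the half-quadrant $k\le n$. A path collects $b$ on the diagonal, $w$ off it, and $\delta$ for each step in $k$.

Let $g_0(x,y)$ be the shape function of the same problem in the whole quadrant, with weights $w$ everywhere. By [7] it is finite, concave, homogeneous and continuous up to the axes, with $g_0(x,0)=x\,\mathbb Ew$. By superadditivity, $G(n,n)/n$ converges to a constant $\mu<\infty$, almost surely and in mean. Chaining large squares below the diagonal gives $g_0(1,1)\le\mu$. Define

$$g(x,y)=\max_{0\le u\le y}\{\mu u+g_0(x-u,y-u)\},\qquad H(x)=\min\{h\ge x:\ g(h,h-x)\ge1\}.\tag{3}$$

On $x\ge y\ge0$ the function $g$ is continuous, homogeneous and strictly increasing in both variables. It satisfies $g(1,0)=\mathbb Ew$ and $g(1,1)=\mu$. Neither $g$ nor $H$ depends on the arrivals.

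**Theorem 1.** *Assume (A). If $\alpha<1/\mu$, the sojourn times $T(n,n)-A_n$ are tight. If $\alpha>1/\mu$, define $\kappa\in[0,1)$ by $g(1,\kappa)=\max(\mathbb Ea,\mathbb Ew)$ and put $V=\alpha(1-\kappa)$. Then $H(V)=\alpha$ and, in probability, for every $x\ge0$,*

$$\frac{L_t}t\to V,\qquad \frac1t\,\#\{\text{customers on sites}\le xt\text{ at time }t\}\to\min\{H(x),\alpha\}-H(0).$$

*Proof.* Tracing (1) backwards writes a present $T(n,k)$ as $A_j$ plus the weight of a path from some $(j,j)$ to $(n,k)$. If $\mathbb Ea>\mu$, tightness follows from the superadditive ergodic theorem, applied backwards from $(n,n)$. From now on let $\mathbb Ea<\mu$. Fix $x\ge y>0$ and omit integer parts.

*Upper bound.* The path representation gives
$$T(n,k)\le G(n,k)+\sup_j\,[A_j-G(j-1,j-1)],$$
and the supremum is almost surely finite. Split a path for $G$ at its last diagonal cell, and round that cell to a grid of mesh $\eta n$. Letting $n\to\infty$ and then $\eta\to0$ gives $T(nx,ny)\le ng(x,y)+o(n)$ in probability.

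*Lower bound.* We show that if $g(x,y)>x\,\mathbb Ea$, then with high probability the cell $(nx,ny)$ is present and $T(nx,ny)\ge ng(x,y)-o(n)$.

Start a path at a present cell. Let its *clock* start from a lower bound for $T$ there and increase by the weights collected. Suppose the clock is at least $A_{i+1}$ at every step from a customer $i$ to $i+1$. Then induction in (1) shows that all cells of the path are present, and that $T$ dominates the clock.

First take $x=y$. Choose $m$ with $\mathbb EG(m,m)>m\max(\mathbb Ea,\mu-\eta)$, and follow optimal paths through successive diagonal blocks of size $m$. By the strong law, a sufficiently large initial lead of the clock over the arrivals is never used up, with probability at least $1/2$.

Such a lead can be built from any cell $(j,j)$, whatever the past. Start the clock at $A_j+b_j$ and follow the staircase $(i,i)\to(i+1,i)\to(i+1,i+1)$ for a fixed number of customers, requiring $b_i\ge a_i$ and $w_{i+1,i}\ge\mathbb Ew$. The combined event has positive probability and is stationary in $j$. By ergodicity it occurs for some $j$ almost surely. Since $T(n,n)$ is nondecreasing and $\eta$ is arbitrary, $T(n,n)/n\to\mu$.

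Now take $x>y$, and choose $u\in(0,y)$ with
$$\mu u+g_0(x-u,y-u)>\max\{x\,\mathbb Ea,\ g(x,y)-\eta\}.$$
Cut the segment from $(nu,nu)$ to $(nx,ny)$ into $r$ equal pieces. Apart from a number of initial pieces bounded independently of $r$, their rectangles lie strictly below the diagonal. Cross the initial pieces along any path in $k\le n$, and follow optimal paths in the other rectangles. Up to $O(n/r)+o(n)$, the lead of the clock is affine along the segment. It is a positive multiple of $n$ at both ends. For large $r$ it therefore stays positive, which proves the lower bound.

*Conclusion.* Applying the two bounds with $x=1$ and $y$ on either side of $\kappa$ gives $K_n/n\to\kappa$. Hence $L_t/t\to V$ by (2). The identity $H(V)=\alpha$ follows from (3).

At a time $t\ge A_n$, customer $n$ has left or stands at a site $\le j$ exactly when $n\le j$ or $T(n,n-j)\le t$. Take $n=ht$ with $h<\alpha$, and $j=xt$. If $h<H(x)$, this event has high probability by the upper bound. If $h>H(x)$, then $g(h,h-x)>1>h\,\mathbb Ea$, and its probability vanishes by the lower bound. So there are $t\min\{H(x),\alpha\}+o(t)$ such customers. Subtracting the case $x=0$ finishes the proof. ∎

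### 3.2 Parallel, backward and continuous-time cases

We quote the known values of $g_0$ [8,9] and $\mu$ [10,11]. In $\mu$, replace $\beta$ by $\beta_c$ when $\beta>\beta_c$. For exponential weights,
$$g_0=\frac{(\sqrt x+\sqrt y)^2}p,\qquad \mu=\frac1\beta+\frac1{p-\beta}.$$
For geometric weights $\ge0$ without lag,
$$g_0=\frac{(1-p)(x+y)+2\sqrt{(1-p)xy}}p,\qquad\mu=\frac{1-\beta}\beta+\frac{1-p}{p-\beta}.$$
The parallel update adds $x+y$ to $g_0$ and 2 to $\mu$. The backward update adds $y$ and 1. In all three cases the result can be written as

$$g_0(x,y)=\inf_{0<\rho<1}\frac{(1-\rho)x+\rho y}{J(\rho)},\qquad\mu=\frac1{J(\rho_\beta)}.\tag{4}$$

Then $g$ is the same infimum restricted to $\rho\ge\rho_\beta$. The upper bound holds because $J(\rho)\le J(\rho_\beta)$ on that range. For the lower bound, note that the minimizer for $g_0(x-u,y-u)$ moves continuously to 1 as $u\uparrow y$. In (3), take $u=0$ if this minimizer starts at or above $\rho_\beta$, and otherwise take the $u$ at which it equals $\rho_\beta$. Consequently

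$$H(x)=\max_{\rho_\beta\le\rho\le1}\{J(\rho)+\rho x\},\qquad V=\min_{\rho_\beta\le\rho\le1}\frac{\alpha-J(\rho)}\rho .\tag{5}$$

The density $H'(x)$ equals $\rho_\beta$ for $x\le-J'(\rho_\beta)$. It then solves $-J'(\rho)=x$, and it equals 1 for $x\ge-J'(1)=1/\mathbb Ew$. Cutting at $V$ in the first, second or third piece gives type I, II or III. The first piece is absent when $\beta\ge\beta_c$. These are the profiles and subphases conjectured in [5].

## 4 On the packing line

Put
$$\varepsilon=\frac{\mathbb Ew-\mathbb Ea}{\sqrt{\operatorname{Var}w}},\qquad\sigma^2=\frac{\operatorname{Var}a}{\operatorname{Var}w}.$$
Type III is the region $\varepsilon>0$, and the packing line is $\varepsilon=0$. For the parallel and continuous-time updates the line is $\alpha=p$, and $\sigma^2=1$ on it. For the backward update it is $\alpha=p/(1-p)$ with $p\le1/2$, and $\sigma^2=1-2p$ on it.

To approach the line, we fix $\delta$ and the laws of $b$ and $w$. The law of $a$ may vary subject to

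$$\mathbb Ee^{\lambda a}\le2,\qquad\mathbb P(b\ge a)\ge\lambda,\qquad\lambda\,\mathbb E\big[|a-\mathbb Ea|^3e^{\lambda|a-\mathbb Ea|}\big]\le\operatorname{Var}a\tag{6}$$

for a fixed $\lambda>0$. Every single law allowed by (A) satisfies (6) for some $\lambda$. So do the families of Section 2.2 near the packing line.

**Theorem 2.** *There are strictly positive functions $c(\sigma)$ and $v(\sigma)$ of $\sigma\ge0$ with the following property. Assume (A), (6) and $\varepsilon\ge0$. Let $n\le\infty$ and $\Lambda=\min(n,\varepsilon^{-2})<\infty$. Then, uniformly as $\Lambda\to\infty$,*
$$\mathbb EK_n=c(\sigma)\ln\Lambda+O(\ln\ln\Lambda),$$
*and the Wasserstein-2 distance between the law of $(K_n-c(\sigma)\ln\Lambda)/\sqrt{\ln\Lambda}$ and $\mathcal N(0,v(\sigma))$ tends to zero. When $\varepsilon=0$, the same holds for $K(t)$ with $\Lambda=t$, and*
$$\mathbb EL_t=\alpha t-c(\sigma)\ln t+O(\ln\ln t).\tag{7}$$

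In particular, the total number of holes ever lost in type III grows like $2c(\sigma)\ln(1/\varepsilon)$ as $\varepsilon\downarrow0$.

**Theorem 3.** *With $\psi=\arctan\sqrt{1+2\sigma^2}$,*
$$\psi\cot\psi+\ln(2\cos\psi)\ \le\ \frac1{2c(\sigma)}\ \le\ 2\psi\cot\psi .\tag{8}$$
*Moreover $\frac1{2c(1)}\le\frac{4\pi}{3\sqrt3}-\frac43$. Hence*
$$c(\sigma)<0.458<0.460<c(1)\le\frac{3\sqrt3}{2\pi}\qquad\text{for }\sigma^2\le\tfrac1{20}.$$
*The backward update with $0.475\le p\le0.5$ therefore has a strictly smaller constant in (7) than the other two updates.*

In the proofs we choose the time unit so that $\operatorname{Var}w=1$. Constants $C$ and $c_0>0$ may change from line to line and are uniform under (6).

For random variables, we write $X\le Y+O(e)$ *in law* if for every $q\ge1$ some coupling has $\|(X-Y)_+\|_q\le C_qe$. The quantile coupling is optimal for all these bounds at once. The relation is therefore transitive, and two opposite inequalities bound every Wasserstein distance. In that case we write $X=Y+O(e)$ in law. Similarly, $X=O(e)$ means $\|X\|_q\le C_qe$ for every $q$.

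### 4.1 The dual diagram

For $k\le n$ put $\zeta_k(n)=T(n,k)-A_{n+1}$ if $k>K_n$, and $\zeta_k(n)=-\infty$ otherwise. Thus $\zeta_k(n)\in\{-\infty\}\cup[0,\infty)$.

Using fresh copies of $a$ and $w$, define a Young diagram with real row lengths $d_1\ge d_2\ge\dots\ge0$. It is empty at time 0 and evolves by

$$d_i(t)=\big[\min\{d_i(t-1)+a_t,\ d_{i-1}(t)-\delta\}-w_{t,i}\big]_+,\qquad d_0=\infty .\tag{9}$$

The first row is Lindley's recursion. Each later row has the preceding one as a ceiling. Let $F(t,y)=\#\{i:d_i(t)>y\}$.

**Lemma 1.** *For $k\le m\le n$, with the diagram independent of the queue,*
$$\mathbb P(K_n\ge k)=\mathbb P\big(\zeta_j(m)<d_{k+1-j}(n-m)\text{ for all }j\le k\big).$$

*Proof.* Fix $r\ge k$ and numbers $e_1,\dots,e_k\ge0$. Write $a=a_{r+1}$ and $w_j=w_{r+1,j}$. For $K_r<j\le k$, equation (1) gives
$$T(r+1,j)-A_{r+2}=\max_{i\le j}\,[\zeta_i(r)+w_i+\dots+w_j+\delta(j-i)]-a .$$
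Replacing a negative value by $-\infty$ does not affect whether it is less than $e_j$. Hence $\zeta_j(r+1)<e_j$ for all $j\le k$ exactly when $\zeta_i(r)<e_i'$ for all $i\le k$, where
$$e_i'=\min\{e_i+a,\ e'_{i+1}-\delta\}-w_i,\qquad e'_{k+1}=\infty .$$
Since $\zeta_i(r)$ is $-\infty$ or nonnegative, we may replace $e'_i$ by $(e'_i)_+$. These positive parts obey (9) with reversed labels. The event $K_n\ge k$ says that $\zeta_j(n)<0$ for all $j\le k$. Start from $e=0$ and iterate from $n$ down to $m$. The variables used are independent of $\zeta(m)$. ∎

Put $Y_m=\max\{0,\zeta_m(m)\}$, which bounds every $\zeta_j(m)$. Lemma 1 gives, for $k\le m\le n$,

$$\mathbb P\big(F(n-m,Y_m)\ge k\big)\le\mathbb P(K_n\ge k)\le\mathbb P\big(K_m+F(n-m,0)\ge k\big).\tag{10}$$

For the second inequality, consider $j=K_m+1$.

Row $i$ is driven by the walk $Z_i(t)=\sum_{r\le t}(a_r-w_{r,i})$, which has drift $-\varepsilon$. The *Brownian diagram* is driven instead by $Z_i=\sigma W-B_i$, where $W,B_1,B_2,\dots$ are independent standard Brownian motions. Its rows are $D_i=\Gamma(Z_i,D_{i-1})$, where $D_0=\infty$ and

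$$\Gamma(Z,r)(t)=\sup_{0\le u\le t}\min\Big\{Z(t)-Z(u),\ \inf_{u\le u'\le t}[r(u')+Z(t)-Z(u')]\Big\}.\tag{11}$$

This is reflection in the moving interval $[0,r(t)]$. It solves the ordinary Skorokhod problem wherever $r$ stays away from zero [18]. We use $d_i$ and $F$ for both diagrams in statements that apply to both, with $\varepsilon=0$ in the Brownian case.

Both diagrams can be restarted from their current state, and each row is monotone in its initial value and its ceiling. A positive row is never pushed up:

$$d_i>0\text{ on }(u,t]\quad\Longrightarrow\quad d_i(t)\le d_i(u)+Z_i(t)-Z_i(u).\tag{12}$$

A Brownian row is pushed down only at its ceiling. So on any time interval starting at $u$,

$$\min D_i\ \ge\ \min\{D_i(u),\ \min D_{i-1}\}-\operatorname{osc}Z_i .\tag{13}$$

### 4.2 Restarting the diagram

This subsection applies to both diagrams. In the discrete case times are integers.

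**Lemma 2.** *Start from any diagram with $d_{j+1}(0)\le R\sqrt s$, where $R\ge1$. Let $I$ be the least $m\ge1$ such that row $j+m$ vanishes at some time in $(0,s]$. Then $\mathbb P(I>m)\le Ce^{-c_0m}$ for $m\ge CR^2$.*

*Proof.* Put $r=\lfloor m/2\rfloor$ and divide $(0,s]$ into $r$ intervals of nearly equal length. On the $i$-th interval, let $\xi_i$ be the smaller of the increments of $Z_{j+2i-1}$ and $Z_{j+2i}$. If $I>m$, then (12) and the ordering of the rows give
$$0<R\sqrt s+\xi_1+\dots+\xi_r .$$
The $\xi_i$ are independent. Since $\min(x,x')=\frac12(x+x'-|x-x'|)$ and $\operatorname{Var}w=1$, their means are at most $-c_0\sqrt{s/r}$. After centering and division by $\sqrt{s/r}$, they have a uniformly bounded exponential moment. Bernstein's inequality gives the claim.

The division is impossible only in the discrete case with $r>s$. Then use
$$d_{j+m}(1)\le\Big(R\sqrt s+a_1-\sum_{i=j+1}^{j+m}w_{1,i}\Big)_+,$$
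together with $R\sqrt s\le m/\sqrt C$ and $\mathbb Ew>0$. ∎

Apply Lemma 2 at time $t$ with $j=F(t,\sqrt s)$. Once row $j+I$ has vanished, the later rows are dominated by a diagram started empty at time $t$ and driven by $Z_{j+I+1},Z_{j+I+2},\dots$. Given the past and the common noise ($a$ or $W$), the index $I$ is a stopping time for the i.i.d. noises of the individual rows. The new diagram therefore has the original law and is independent of the past. Writing $F'$ for its count,

$$F(t+s,y)\le F(t,\sqrt s)+I+F'(s,y).\tag{14}$$

Here $I=O(1)$, also conditionally on the past.

**Lemma 3.** *For $1\le s\le t$, in law,*
$$F(s,y)\le F(t,y)\le F(s,y)+O\Big(1+\ln_+\frac{\min(t,\varepsilon^{-2})}s\Big).\tag{15}$$
*Moreover $F(t,y)=O(1+\ln_+\min(t,\varepsilon^{-2}))$. Here $y\ge0$ in the discrete case and $y\ge1$ in the Brownian case.*

*Proof.* The first inequality is monotonicity. For the rest, we first show that
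$$F(t,\sqrt s)=O(1)\quad\text{whenever }s\ge1\text{ and }s\ge\min(t,\varepsilon^{-2}).\tag{16}$$
The exponential maximal inequality gives $\mathbb P(d_1(u)>R\sqrt s)\le Ce^{-c_0R}$ for all $u\le t$. For large $m$ put $h=sm^{-1/4}$, rounded up in the discrete case.

If $t\ge h$, then $d_1(t-h)\le m^{1/4}\sqrt s\le m^{3/8}\sqrt h$ except with probability $Ce^{-c_0m^{1/4}}$. By Lemma 2, row $m$ then has a zero in $(t-h,t]$ except with probability $Ce^{-c_0m}$. If $t<h$, time 0 is such a zero. In either case (12) bounds $d_m(t)$ by the oscillation of $Z_m$ over a final interval of length at most $sm^{-1/4}$. Hence $\mathbb P(d_m(t)>\sqrt s)\le Ce^{-c_0m^{1/8}}$, which proves (16).

By (14) and (16), we can shorten the running time to $\lceil\min(t/2,\varepsilon^{-2})\rceil$, or to any larger value, at cost $O(1)$. Repeating this gives (15). Finally take $s=1$. In the Brownian case $F(1,1)=O(1)$ by (16), and in the discrete case $F(1,0)<I$ by Lemma 2 with $j=0$. ∎

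### 4.3 The Brownian case

For the Brownian diagram put $X_x=F(1,e^{-x/2})$ and $f(x)=\mathbb EX_x$. By scaling, $X_x$ has the law of $F(e^x,1)$. It is nondecreasing in $x$. Lemma 3 gives $X_x=O(1+x_+)$, and $X_{x+h}=X_x+O(1+h)$ in law for $h\ge0$.

**Lemma 4.** *Let $x,x'\ge1$ and $x+x'\le z$. With $X'$ an independent copy of $X$, in law,*
$$X_x+X'_{x'}-O(\ln z)\ \le\ X_{x+x'}\ \le\ X_x+X'_{x'}+O(1).$$

*Proof.* Put $s=e^{x'}$ and $t=e^{x+x'}-s$. Jointly in $R$, the variables $F(t,R\sqrt s)$ have the law of $X_{\tilde x-2\ln R}$, where $\tilde x=\ln(e^x-1)\in[x-1,x]$. The upper bound is now (14).

For the lower bound, consider the event that $F(t,\sqrt s)\le z^2$ and that every $Z_i$ with $i\le z^2+1$ oscillates by at most $\sqrt s\ln z$ on $[t,t+s]$. Its complement has probability smaller than every power of $1/z$.

Let $j=F(t,z^3\sqrt s)$. Start an empty diagram at time $t$, driven by $Z_{j+1},Z_{j+2},\dots$. On the event above its first row stays below $\sqrt s\ln z$. By (13), row $j$ of the original diagram stays above $(z^3-z^2\ln z)\sqrt s\ge z^3\sqrt s/2$. The new diagram is thus unchanged if row $j$ is imposed as its ceiling. Monotonicity gives
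$$F(t+s,1)\ge j+F'(s,1).$$
The two terms on the right are independent and $O(z)$, so the exceptional event costs $O(1)$. Finally, $j=X_x+O(\ln z)$ in law. ∎

The function $f+C$ is subadditive, so $c=c(\sigma)=\lim f(x)/x$ exists. Summing $|f(2x)-2f(x)|\le C\ln(2x)$ over dyadic scales gives

$$cx-C\le f(x)\le cx+C\ln(2x)\qquad(x\ge1).\tag{17}$$

Let $u_q(x)=\|X_x-f(x)\|_q$. For an integer $r\ge2$, Lemma 4 shows that $X_{rx}$ is, in law, a sum of $r$ independent copies of $X_x$ up to $O(r\ln(rx))$. Thus
$$|u_2(rx)-\sqrt r\,u_2(x)|\le Cr\ln(rx).$$
Taking $r=2$ shows that $u_2(2^kx)/\sqrt{2^kx}$ has a limit, within $C\ln(2x)/\sqrt x$ of $u_2(x)/\sqrt x$. General $r$ shows that this limit is the same for all integers $x$. Call it $\sqrt v$, where $v=v(\sigma)$. Since $u_2(x)=u_2(\lfloor x\rfloor)+O(1)$,

$$u_2(x)=\sqrt{vx}+O(\ln(2x)).\tag{18}$$

For $q>4$, Rosenthal's inequality gives
$$u_q(rx)\le C_q\big(r^{1/q}u_q(x)+\sqrt r\,u_2(x)+r\ln(rx)\big).$$
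Fix $r$ with $C_q\le r^{1/q}$ and iterate. This yields

$$u_q(x)\le C_q'\big(\sqrt{vx}+x^{2/q}\big).\tag{19}$$

Finally, write $X_x$ as a sum of $\lfloor x^{1/4}\rfloor$ independent pieces, with error $O(x^{1/4}\ln x)$. By (17)–(19) and Lyapunov's theorem,

$$\frac{X_x-cx}{\sqrt x}\to\mathcal N(0,v)\tag{20}$$

in Wasserstein-2 distance, uniformly for bounded $\sigma$. The next two subsections show that $c$ and $v$ are positive.

### 4.4 Dependence on the update

We prove Theorem 3. Rescale lengths so that the $Z_i$ have generator
$$\mathcal L=\sum_i\partial_i^2+2\theta\sum_{i<j}\partial_i\partial_j,\qquad\theta=\frac{\sigma^2}{1+\sigma^2}.$$
This does not change $c$. Put $Q(y)=1-2\theta y+y^2$.

For fixed $t>0$, every $D_j(t)$ is almost surely positive. This follows from (11) by induction, since $Z_j(u)<Z_j(t)$ for some $u<t$ arbitrarily close to $t$. Let $y_j=D_{j+1}/D_j$. By scaling, its law does not depend on time.

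On $\{D_j>0\}$ we have $dD_j=dZ_j-dU_j$, where the measure $dU_j\ge0$ is supported on $\{D_j=D_{j-1}\}$. Define measures on $[0,1]$ by
$$\nu_j(\chi)=\mathbb E\int_0^1\chi(y_j)\,D_j\,dU_j .$$

**Two rows.** Given a smooth function $\chi$ on $[0,1]$, solve
$$Q\phi''-Q'\phi'+2\phi=\chi,\qquad\phi'(0)=\phi'(1)=0 .$$
This is possible because the differentiated equation is $Q\phi'''=\chi'$. The function $\Phi(x_1,x_2)=x_1^2\phi(x_2/x_1)$ satisfies $\mathcal L\Phi=\chi(x_2/x_1)$. Its derivative $\partial_2\Phi$ vanishes at $x_2=0$ and at $x_2=x_1$. Also $\partial_1\Phi=x_1R_\chi(x_2/x_1)$, where $R_\chi=2\phi-y\phi'$ is determined by

$$R_\chi''=-\frac{y\chi'}Q,\qquad R_\chi'(0)=0,\qquad R_\chi(1)=\chi(1)+Q(1)R'_\chi(1).\tag{21}$$

Itô's formula gives

$$\mathbb E\chi(y_j)-\nu_j(R_\chi)=\mathbb E\,\Phi(D_j(1),D_{j+1}(1)).\tag{22}$$

We justify (22) at the zeros of $D_j$. Remove the initial time interval until $D_j$ reaches $2\eta$, and each later interval from a return to $\eta$ until the next visit to $2\eta$. On the remaining intervals the reflections are ordinary and Itô's formula applies. Each removed interval changes $\Phi$ by at most $C\eta^2$. It also lasts at least $\eta^2$ with conditional probability at least $c_0$, by (12). The expected total error is thus at most
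$$C\big(\eta^2+\mathbb E\,|\{t\le1:D_j(t)\le2\eta\}|\big),$$
which tends to zero with $\eta$. The case $\chi=1$ shows that $\nu_j$ is finite. Dominated convergence then gives (22).

The right side of (22) tends to zero as $j\to\infty$, because $D_j(1)\downarrow0$. In particular $\nu_j(1)\to1$. Let $\nu$ be any subsequential weak limit of $k^{-1}\sum_{j\le k}\nu_j$. It is a probability measure.

Take $\chi=-\ln(y+\eta)$ and let $\eta\downarrow0$. The functions $\phi$ stay bounded, and $R_\chi$ converges uniformly to the function $R$ with
$$R''=1/Q,\qquad R'(0)=0,\qquad R(1)=Q(1)R'(1).$$
Put $\xi_k=-\ln D_k(1)$. Summing (22) over $j$ shows that $\mathbb E\xi_k/k\to\nu(R)<\infty$ along the subsequence.

Now $\{\xi_k\ge x/2\}=\{X_x<k\}$, and $\xi_k\ge\xi_1$, which is integrable. If $c$ were zero, $\xi_k/k$ would tend to infinity in probability, a contradiction. So $c>0$ and $\xi_k/k\to1/(2c)$ in probability. The convergence also holds in mean, since (19) gives $\mathbb P(X_x<k)\le C/x^2$ for $x\ge2k/c$. Therefore

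$$\frac1{2c}=\nu(R).\tag{23}$$

The function $R$ is increasing. From $Q(1)=4\cos^2\psi$ and $\int_0^1dy/Q=\psi/\sin2\psi$ we get
$$R(1)=2\psi\cot\psi,\qquad R(0)=R(1)-\int_0^1\frac{1-y}Q\,dy=\psi\cot\psi+\ln(2\cos\psi).$$
This proves (8).

**Three rows.** The bounds (8) do not yet separate $\sigma=0$ from $\sigma=1$. Let $\sigma=1$, so that $Q=1-y+y^2$, and consider
$$\Theta=\frac{6x_2^2x_3^2-4x_2x_3^3}{x_1^2}\qquad(x_1\ge x_2\ge x_3\ge0).$$
Write $y=x_2/x_1$ and $z=x_3/x_2$. The derivative $\partial_3\Theta$ vanishes at $z=0$ and $z=1$. Moreover
$$\partial_1\Theta\ge-4x_1y^4,\qquad\partial_2\Theta\big|_{y=1}=x_2(12z^2-4z^3),$$
$$\mathcal L\Theta=12y^2+y^3\big[y(36z^2-24z^3)-24z+8z^3\big]\le12y^2 .$$
The last inequality holds because $16z^2-36z+24>0$.

Apply Itô's formula to $\Theta(D_j,D_{j+1},D_{j+2})$. Since $0\le\Theta\le2x_2^2$, the justification above applies with $D_{j+1}$ in place of $D_j$. We obtain
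$$\nu_{j+1}(12y^2-4y^3)\le12\,\mathbb Ey_j^2+4\nu_j(y^4).$$
Let $\tilde R$ be the function (21) for $\chi=y^2$. Average over $j$ and use (22) and (23). This gives
$$\frac1{2c(1)}\le\nu(S),\qquad S=R+\tilde R-y^2+\frac{y^3+y^4}3 .$$

Here $S'(0)=0$ and $S''=2y-(1-2y^2)(2-1/Q)$. The function $S''$ is increasing on $[0,\frac12]$ and positive on $[\frac12,1]$. It therefore changes sign once, from negative to positive, and $S$ is largest at an endpoint. With $\omega=\int_0^1dy/Q=2\pi/(3\sqrt3)$, equation (21) gives
$$R(0)=\omega/2,\qquad R(1)=\omega,\qquad\tilde R(0)=2(\omega-1),\qquad\tilde R(1)=\omega-1 .$$
Thus $S(0)<1.03$ and $S(1)=2\omega-\frac43=1.0850\ldots$, which proves the bound on $c(1)$.

The left side of (8) decreases in $\sigma$. It equals $1.0937\ldots$ at $\sigma^2=1/20$ and $\omega/2$ at $\sigma=1$. Theorem 3 follows. ∎

### 4.5 Nondegenerate fluctuations

Suppose that $v=0$. By (17) and (19), $\|X_x-cx\|_q\le C_qx^{2/q}$ for every $q>4$. We use this to sharpen Lemma 4.

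Fix $\eta\in(0,1)$. In the proof of that lemma, with probability $1-O(z^{-4})$, at most $z^\eta$ rows now have length in $(\sqrt s,z^3\sqrt s]$ at time $t$. The longer rows stay above $z^3\sqrt s/2$ as before. By (13), row $F(t,z^{2\eta}\sqrt s)$ then stays above $(z^{2\eta}-z^\eta\ln z)\sqrt s$. For large $z$ it can serve as the row $j$ of that proof. The loss in the mean is then at most $C\eta\ln z+C_\eta$. As $\eta$ is arbitrary, there is $\Delta=o(\ln z)$, which we may take to tend to infinity, such that

$$f(x)+f(x')-f(x+x')\le\Delta/2\qquad(x,x'\ge1,\ x+x'\le z).\tag{24}$$

Run the diagram up to time $e^z$. For $x\in[z/4,3z/4]$ put $t_x=e^z-e^x$ and $F_x=F(t_x,e^{x/2})$. Let $\mathcal M_x$ be the conditional mean of $F(e^z,1)$ given the history up to $t_x$. By (14),
$$\mathcal M_x\le F_x+f(x)+C .$$
By (24), the difference of the two sides has mean at most $\Delta$ for large $z$. It is thus at most $2\Delta$ with probability at least $1/2$.

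Put $h=5\Delta/c$. Then (17) and (24) give $f(x)-f(x-h)\ge3\Delta$. From time $t_x$ on, row $F_x+1$ is dominated by a Brownian motion reflected at zero and started at $e^{x/2}$. So $F_{x-h}\le F_x$ with conditional probability at least $c_0e^{-h/2}$. When both events occur, $\mathcal M_{x-h}\le\mathcal M_x-\Delta$.

There are at least $z/(3h)$ successive martingale increments of this kind. Since $h=o(\ln z)$, they give $\operatorname{Var}X_z\ge z^{1-o(1)}$. This contradicts (18) with $v=0$. Hence $v>0$.

### 4.6 Return to the queue

Put $\ell=\ln\Lambda$. By (17) and (20), the statements on $K_n$ in Theorem 2 follow from

$$K_n=X_\ell+O(\ln\ell)\quad\text{in law}.\tag{25}$$

We prove (25) uniformly for finite $n$. The case $n=\infty$ follows by monotone convergence. From here on $F$ counts discrete rows and $F^{\rm B}$ counts Brownian rows.

**Comparison of the diagrams.** We use Sakhanenko's strong approximation theorem [19]. It applies to independent centered variables satisfying the last condition in (6). Their first $n$ partial sums can be coupled with Gaussian partial sums of the same variances so that the maximal error $E$ obeys $\mathbb Ee^{c_0\lambda E}\le1+\lambda s_n$. Here $s_n^2$ is the total variance and $c_0$ is absolute.

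Fix $q$ and put $n_0=\lfloor\Lambda\ell^{-4q-2}\rfloor$. Apply the theorem separately to $a$ and to the noises of the first $\ell^2$ rows. Except with probability $O(1/\Lambda)$, these walks $Z_i$ stay within $\ell^2$ of $\sigma W-B_i-\varepsilon t$ on $[0,n_0]$, and all their $w_{t,i}$ are at most $\ell^2$.

Unrolling (9) shows that $d_i$ differs from $\Gamma(Z_i,d_{i-1})$ by at most $\delta+\max_tw_{t,i}$. By (11), $\Gamma$ is 2-Lipschitz in the driver and 1-Lipschitz in the ceiling, in the supremum norm. The errors therefore grow at most linearly in $i$.

By the Cameron–Martin formula, removing the drift from $\ell^2$ Brownian motions costs at most $\ell\varepsilon\sqrt{n_0}\le\ell^{-2q}$ in total variation. We obtain a coupling in which, with probability $1-O(\ell^{-2q})$,
$$|d_i(t)-D_i(t)|\le\ell^5\qquad(i\le\ell^2,\ t\le n_0).$$
All counts below are $O(\ell)$ by Lemma 3. So the exceptional event, and the restriction to $\ell^2$ rows, cost $O(1)$ in $L^q$.

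Up to this error, $F(n_0,\ell^6)\ge F^{\rm B}(n_0,2\ell^6)$, and the right side equals $X_\ell+O(\ln\ell)$ in law. In the other direction, (14) with $s=\lceil4\ell^{10}\rceil$ gives, up to the same error,
$$F(n_0,0)\le F^{\rm B}(n_0-s,\ell^5)+I+F'(s,0).$$
The first term is stochastically at most $X_\ell$, and the others are $O(\ln\ell)$. Together with (15), this proves

$$F(t,y)=X_\ell+O(\ln\ell)\quad\text{in law}\qquad(\Lambda/2\le t\le n,\ \ 0\le y\le\ell^6).\tag{26}$$

**The server.** We first show the crude bound $K_k=O(\sqrt k\ln k)$ for $k\ge2$. After any customer $r$, consider hole $K_r+1$. Either it already has $\zeta\ge0$, or customer $r+1$ creates it, and it then has $\zeta\ge0$ with probability at least $\lambda$. While it survives, $\zeta$ gains at least $w-a$ per customer.

A walk with these increments stays nonnegative for $k$ steps with probability at least $c_0/\sqrt k$. This follows from Sparre Andersen's formula and the Berry–Esseen bound, applied to the centered walk. The number of customers among the first $k$ at which a loss occurs is therefore dominated by a geometric variable of mean $C\sqrt k$.

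If $h+1$ holes are lost at one customer, then $h$ fresh hopping times have a sum less than one interarrival time. This has probability at most $Ce^{-c_0h}$. The largest loss among the first $k$ customers is thus $O(\ln k)$, and the crude bound follows.

Now take $m=k$ in (10). The crude bound and Lemma 3 give, for every $q$,
$$\mathbb P(K_n\ge k)\le\mathbb P(K_k\ge k/2)+\mathbb P\big(F(n-k,0)\ge k/2\big)\le C_q\Big(\frac{1+\ln_+\Lambda}k\Big)^q .$$
So $K_n=O(1+\ln_+\Lambda)$ for every $n$.

Finally take $m=\lceil\ell^2\rceil$ in (10). By the bound just proved, $K_m=O(\ln\ell)$, and truncating $K_n$ or $F$ at $m$ costs $O(1)$. The variable $Y_m$ is at most $\delta m$ plus the sum of all service and hopping times of the first $m$ customers. Hence $Y_m=O(\ell^4)$, and $\mathbb P(Y_m>\ell^6)$ is smaller than every power of $1/\ell$. Now (10) and (26) give (25).

When $\varepsilon=0$, the count $M_t$ lies in $[\alpha t/2,2\alpha t]$ except with exponentially small probability, and $K(t)\le M_t=O(t)$. By (2) and (25), $K(t)=X_{\ln t}+O(\ln\ln t)$ in law. Renewal theory gives $\mathbb EM_t=\alpha t+O(1)$, and (7) follows. This completes the proof of Theorem 2. ∎

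## 5 Conclusion

Under assumption (A), the arrivals affect the macroscopic profile of a divergent exclusive queue only through the point at which it is cut. For the parallel, backward and continuous-time updates this confirms the subphases proposed in [5].

The boundary between types II and III has critical behavior of its own. The number of lost holes is linear in time on one side, finite on the other, and logarithmic on the boundary. The coefficients of its mean and variance do not depend on the server. They depend on the other laws only through $\operatorname{Var}a/\operatorname{Var}w$, and this ratio is how the update rule enters.

We have not found $c(\sigma)$ in closed form. We also do not know whether it is strictly increasing, which would extend the last statement of Theorem 3 to all $0<p\le1/2$.
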